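# A Short Derivation of the Minimax MSE Estimator for Block Circulant Multichannel Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the linear estimation of $N$ complex input vectors, each bounded in a common weighted norm, when the channel matrix, its norm-bounded perturbation and the noise covariance are block circulant. Beck, Eldar and Ben-Tal showed that a linear estimator with the smallest worst-case mean-squared error (MSE) can be chosen block circulant and computed from a semidefinite program (SDP). We give a short, self-contained proof of this theorem. One inequality yields both the structure of the estimator and its worst-case MSE, and the parallelogram law supplies the multipliers of the SDP. The proof uses no eigenvalues, permutation matrices or convexity, does not quote the S-procedure, and needs no rank assumptions. It also covers the symmetric model. For Euclidean bounds and a channel of full column rank, we recover the shrunken estimator (known channel, nonsingular noise) and the convex programs in $N+1$ or $3$ variables (uncertain channel, white noise).

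## 1 Introduction

Antenna arrays, microphone arrays and multispectral cameras all record noisy mixtures of several signals. When no statistical description of the signals is available, the MSE of a linear estimator depends on the unknown inputs and cannot be minimized directly. One can instead minimize its largest value over the admissible inputs and channels.

For a single channel, Eldar, Ben-Tal and Nemirovski [1] expressed this minimax problem as an SDP. Beck, Eldar and Ben-Tal [2] did so for $N$ channels with block circulant structure, with a separate bound on each input and on each block of the perturbation. The same authors treat block circulant uncertainty in the journal article [3], and uncertain noise covariances in [4]. We take [2] as the basis for comparison, and know of no shorter treatment.

The main theorem of [2], Theorem 4.2, is reached there in four stages:

1. The algebra and the eigenvectors of block circulant matrices are developed.
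2. The worst-case MSE is shown to be invariant under cyclic permutations, so that by convexity the estimator can be averaged.
3. The eigenvectors are used to show that merging the $N$ input constraints into one loses nothing.
4. The perturbation is eliminated by a Schur complement and a lemma on robust linear matrix inequalities (LMIs). That lemma rests on the S-procedure, which is quoted without proof.

In this paper the first three stages are replaced by one inequality. We test an *arbitrary* estimator on inputs of a single frequency. This bounds its worst-case MSE from below in terms of its diagonal blocks in the Fourier basis, and Parseval's identity shows that the bound is exact when the other blocks vanish. In the fourth stage we define the multiplier by a formula and verify it with the parallelogram law. We also prove that the minimum is attained, which is implicit in [2].

The ingredients have precedents. Reducing a linear estimator to its diagonal is a familiar device in minimax estimation over ellipsoids and hyperrectangles [5, 6]. The matrix it produces here is the cyclic average used in [2], and single-frequency inputs appear there as eigenvectors. Lemma 4.1 below is the single-channel LMI of [1], a nonstrict instance of Petersen's lemma [7]. We prove it by the classical argument for the Krein–Šmul'jan theorem on indefinite inner products (see [8, Ch. II], and [9] for a recent discussion of that theorem). Our contribution is the shorter route, in which one computation settles the structure, the input constraints and the variance together.

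Section 2 states the problem and Section 3 fixes the Fourier notation. The main theorem is proved in Section 4 and Appendix A. Section 5 deduces the results of [2] for Euclidean bounds. One of them requires a small correction, which the example in Section 6 explains.

## 2 Problem Formulation

As in [2], vectors and matrices, including the unknown inputs and perturbations, range over the complex numbers. We write $(\cdot)^*$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean or Frobenius norm. The notation $X\succeq0$ means that $X$ is positive semidefinite. Block indices run from $0$ to $N-1$ and are read modulo $N$. The block circulant matrix with $(k,l)$ block $X_{l-k}$ is denoted by $\mathcal C(X_0,\dots,X_{N-1})$, and $\mathcal M(X_0,X_1)=\mathcal C(X_0,X_1,\dots,X_1)$.

The observation is
$$y=(H+\Delta)x+w .$$
Here $H=\mathcal C(H_0,\dots,H_{N-1})$ is known and has $n\times m$ blocks, and $w$ has mean zero and covariance $C=\mathcal C(C_0,\dots,C_{N-1})$. The input $x$ has blocks $x_k\in\mathbb C^m$ and lies in
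$$\mathcal X=\{x:\ \|x_k\|_T\le L\text{ for all }k\},$$
where $L>0$, $T$ is positive definite and $\|u\|_T^2=u^*Tu$.

The perturbation $\Delta$ lies in a set $\mathcal U$ determined by numbers $\rho_i\ge0$. In the *general model*,
$$\mathcal U=\{\mathcal C(\Delta_0,\dots,\Delta_{N-1}):\ \|\Delta_i\|\le\rho_i\text{ for all }i\}.$$
In the *symmetric model*, $N\ge2$, $H=\mathcal M(H_0,H_1)$, $C=\mathcal M(C_0,C_1)$ and
$$\mathcal U=\{\mathcal M(\Delta_0,\Delta_1):\ \|\Delta_0\|\le\rho_0,\ \|\Delta_1\|\le\rho_1\}.$$
The *direct model* of [2] is the symmetric model with $H_1=0$ and $\rho_1=0$.

The worst-case MSE of the estimator $\hat x=Gy$ is
$$\Gamma(G)=\max_{x\in\mathcal X,\,\Delta\in\mathcal U}E\|\hat x-x\|^2=\max_{x\in\mathcal X,\,\Delta\in\mathcal U}\|(I-G(H+\Delta))x\|^2+\operatorname{Tr}(GCG^*).\tag{1}$$
We call $G$ *minimax* if it minimizes $\Gamma$ over all $mN\times nN$ matrices. Nothing is assumed about the ranks of $H$ and $C$ until Section 5.

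## 3 Block Circulant Matrices and the Discrete Fourier Transform

Let $\omega=e^{-2\pi\sqrt{-1}/N}$. The discrete Fourier transform (DFT) components of $X=\mathcal C(X_0,\dots,X_{N-1})$, and the inversion formula, are
$$\widehat X_j=\sum_i\omega^{ij}X_i,\qquad X_i=\frac1N\sum_j\omega^{-ij}\widehat X_j .\tag{2}$$
In particular, the components can be prescribed freely. Put
$$F_j=N^{-1/2}\,(I,\ \omega^jI,\ \dots,\ \omega^{(N-1)j}I)^T,$$
with identity blocks of order $m$ or $n$ as the context requires. The matrix $(F_0\ \cdots\ F_{N-1})$ is unitary. Hence every $x$ can be written as $\sum_jF_ju_j$, and Parseval's identity for the vectors $T^{1/2}x_k$ reads
$$\sum_k\|x_k\|_T^2=\sum_j\|u_j\|_T^2.\tag{3}$$
Since $\sum_lX_{l-k}\,\omega^{lj}=\omega^{kj}\widehat X_j$, we have
$$XF_j=F_j\widehat X_j,\qquad X=\sum_jF_j\widehat X_jF_j^*.\tag{4}$$
Thus, for example, $\widehat C_j=F_j^*CF_j\succeq0$. For $X=\mathcal M(X_0,X_1)$, the components are $\widehat X_0=X_0+(N-1)X_1$ and $\widehat X_j=X_0-X_1$ for $j\ne0$.

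Define $r_j=\sum_i\rho_i$ for all $j$ in the general model. In the symmetric model define $r_0=\rho_0+(N-1)\rho_1$, and $r_j=\rho_0+\rho_1$ for $j\ne0$. Then, for each fixed $j$,
$$\{\widehat\Delta_j:\Delta\in\mathcal U\}=\{r_jD:\|D\|\le1\}.\tag{5}$$
The inclusion $\subseteq$ is the triangle inequality. For the reverse inclusion, take $\Delta_i=\rho_i\omega^{-ij}D$ in the general model. In the symmetric model take $\Delta_0=\rho_0D$ and $\Delta_1=\pm\rho_1D$, with the plus sign exactly when $j=0$.

## 4 Minimax MSE Multichannel Estimator

### 4.1 The Structure of $G$

For an $m\times n$ matrix $A$, define the worst squared bias at frequency $j$ by
$$\beta_j(A)=\max_{\|u\|_T\le1,\ \|D\|\le1}\|(I-A(\widehat H_j+r_jD))u\|^2,$$
and put
$$\Phi(A_0,\dots,A_{N-1})=NL^2\max_j\beta_j(A_j)+\sum_j\|A_j\widehat C_j^{1/2}\|^2 .$$

**Theorem 4.1.** *In either model, let $G$ be any $mN\times nN$ matrix and let $A_j=F_j^*GF_j$. Then*
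$$\Gamma(G)\ge\Phi(A_0,\dots,A_{N-1}),\tag{6}$$
*with equality if $G$ is block circulant. Moreover, $\Gamma$ and $\Phi$ attain the same minimum, and every minimizer of $\Phi$ is the list of DFT components of a block circulant minimax matrix.*

**Proof:** Multiplication by $F_j^*$ does not increase norms. Applying (4) to $C$ therefore gives
$$\operatorname{Tr}(GCG^*)=\sum_j\|GF_j\widehat C_j^{1/2}\|^2\ge\sum_j\|A_j\widehat C_j^{1/2}\|^2.\tag{7}$$
If $\|u\|_T\le1$, then the input $x=\sqrt N\,LF_ju$ belongs to $\mathcal X$, because its blocks are $L\omega^{kj}u$. For this input, by (4),
$$\|(I-G(H+\Delta))x\|^2\ge\|F_j^*(I-G(H+\Delta))x\|^2=NL^2\|(I-A_j(\widehat H_j+\widehat\Delta_j))u\|^2 .$$
Maximizing over $u$, $\Delta$ and $j$ with the help of (5), and adding (7), proves (6).

If $G$ is block circulant, then $A_j=\widehat G_j$ and $GF_j=F_jA_j$, so (7) is an equality. For every $x=\sum_jF_ju_j\in\mathcal X$ and $\Delta\in\mathcal U$, equations (3)–(5) give
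$$\begin{aligned}\|(I-G(H+\Delta))x\|^2&=\sum_j\|(I-A_j(\widehat H_j+\widehat\Delta_j))u_j\|^2\\&\le\sum_j\beta_j(A_j)\|u_j\|_T^2\ \le\ NL^2\max_j\beta_j(A_j).\end{aligned}$$
Hence equality holds in (6).

By (1), $\Gamma(G)^{1/2}$ is the distance, in the supremum norm on $\mathcal X\times\mathcal U$, from the function $(x,\Delta)\mapsto(x,0)$ to the function $(x,\Delta)\mapsto(G(H+\Delta)x,\,GC^{1/2})$. As $G$ varies, the latter functions form a finite-dimensional subspace, which contains a nearest point. So $\Gamma$ attains its minimum. The remaining assertions follow from (6) and its equality case, since DFT components can be prescribed freely. $\square$

### 4.2 SDP Formulation

It remains to express a bound on $\beta_j$ as an LMI. For real $\tau$ and $\lambda$, let
$$M_j(A,\tau,\lambda)=\begin{pmatrix}\tau I-\lambda T^{-1}&T^{-1/2}(I-A\widehat H_j)^*&0\\(I-A\widehat H_j)T^{-1/2}&I&-r_jA\\0&-r_jA^*&\lambda I\end{pmatrix}.$$

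**Lemma 4.1.** *We have $\beta_j(A)\le\tau$ if and only if $M_j(A,\tau,\lambda)\succeq0$ for some $\lambda$.*

**Proof:** See Appendix A. $\square$

Let $a_j$ be the vector formed by stacking the columns of $A_j\widehat C_j^{1/2}$. Consider the following SDP in the variables $\tau,t_j,\lambda_j,A_j$:
$$\begin{aligned}\text{minimize}\quad&NL^2\tau+\sum_jt_j\\ \text{subject to}\quad&\begin{pmatrix}t_j&a_j^*\\a_j&I\end{pmatrix}\succeq0,\qquad M_j(A_j,\tau,\lambda_j)\succeq0,\qquad0\le j\le N-1.\end{aligned}\tag{8}$$
The quadratic form of the first matrix at $(c,p)$ is $(t_j-\|a_j\|^2)|c|^2+\|p+ca_j\|^2$. The first constraint thus says that $t_j\ge\|A_j\widehat C_j^{1/2}\|^2$. By Lemma 4.1, the second can be met exactly when $\tau\ge\beta_j(A_j)$. So, in either model, minimizing (8) with the $A_j$ held fixed gives $\Phi(A_0,\dots,A_{N-1})$. Together with Theorem 4.1 and (2), this proves the main theorem.

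**Theorem 4.2 (General model; [2, Theorem 4.2]).** *In the general model, where $r_j=\sum_i\rho_i$, the SDP (8) has an optimal solution, and its value is $\min_G\Gamma(G)$. For every optimal solution, the matrix*
$$G=\mathcal C(G_0,\dots,G_{N-1}),\qquad G_i=\frac1N\sum_j\omega^{-ij}A_j,$$
*is minimax.*

The symmetric model needs only one more observation.

**Theorem 4.3 (Symmetric model; [2, Theorem 4.3]).** *In the symmetric model, the problem of minimizing $NL^2\tau+t_0+(N-1)t_1$ subject to the constraints of (8) for $j=0,1$ has an optimal solution. For every optimal solution, the matrix $G=\mathcal M(G_0,G_1)$ with*
$$G_0=\frac1N\big(A_0+(N-1)A_1\big),\qquad G_1=\frac1N(A_0-A_1)$$
*is minimax.*

**Proof:** The data $\widehat H_j,\widehat C_j,r_j$ are the same for all $j\ne0$. In a feasible point of (8), replace every triple $(A_j,t_j,\lambda_j)$ with $j\ne0$ by one of them with the smallest $t_j$. This preserves feasibility and does not increase the objective. We may therefore require these triples to coincide, which gives the stated problem. Formula (2) gives $G_0$ and $G_1$. $\square$

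## 5 Minimax MSE Estimator for $T=I$

In this section $T=I$ and $H$ has full column rank. By (4), so does every $\widehat H_j$. Since $\Phi(0,\dots,0)=NL^2$, a minimizer of $\Phi$ satisfies $\max_j\beta_j(A_j)\le1$, and an optimal solution of (8) satisfies $\tau\le1$.

### 5.1 Known $H$

When there is no perturbation, the solution is a shrunken least-squares estimator in the sense of Mayer and Willke [10]. In [2] this is deduced from [1]. Here is a direct argument.

**Theorem 5.1 ([2, Theorem 5.1]).** *Let $T=I$, let $H$ have full column rank, let $C$ be positive definite, and let all $\rho_i$ vanish. Put $S_j=\widehat H_j^*\widehat C_j^{-1}\widehat H_j$ and $B=\sum_j\operatorname{Tr}S_j^{-1}$. Then the block circulant matrix with DFT components*
$$A_j=\frac{NL^2}{NL^2+B}\,S_j^{-1}\widehat H_j^*\widehat C_j^{-1}$$
*is minimax.*

**Proof:** Consider any $A_0,\dots,A_{N-1}$ with $t=\max_j\beta_j(A_j)^{1/2}\le1$. Fix $j$, and write the singular value decomposition of $\widehat C_j^{-1/2}\widehat H_j$ as $\sum_{i=1}^ms_iu_iv_i^*$. Then
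$$t\ge\|v_i-A_j\widehat H_jv_i\|\ge1-s_i\|A_j\widehat C_j^{1/2}u_i\|.$$
It follows that $\|A_j\widehat C_j^{1/2}\|^2\ge(1-t)^2\sum_is_i^{-2}=(1-t)^2\operatorname{Tr}S_j^{-1}$. Hence
$$\Phi\ge NL^2t^2+B(1-t)^2\ge\frac{NL^2B}{NL^2+B}.$$
The stated matrices have $t=B/(NL^2+B)$ and give equality in both places. Now apply Theorem 4.1. $\square$

### 5.2 Unknown $H$ and White Noise

Discarding off-diagonal entries a second time, now in the bases of singular vectors, reduces (8) to scalar unknowns. The next theorem gives the estimators of [2, Theorems 5.2 and 5.3].

**Theorem 5.2.** *Let $T=I$ and $C=\sigma^2I$, let $H$ have full column rank, and suppose that some $\rho_i$ is positive. Let $\widehat H_j=\sum_{i=1}^ms_{j,i}u_{j,i}v_{j,i}^*$ be singular value decompositions, and define*
$$f_{j,i}(\tau,\lambda)=\frac{s_{j,i}\lambda-\sqrt{\lambda(\tau-\lambda)\big(s_{j,i}^2\lambda-r_j^2(1+\lambda-\tau)\big)}}{(\tau-\lambda)r_j^2+s_{j,i}^2\lambda}.$$
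*In either model, the problem*
$$\begin{aligned}\text{minimize}\quad&NL^2\tau+\sigma^2\sum_{j,i}f_{j,i}(\tau,\lambda_j)^2\\ \text{subject to}\quad&0\le\lambda_j\le\tau\le1,\qquad s_{j,i}^2\lambda_j\ge r_j^2(1+\lambda_j-\tau)\quad\text{for all }j,i\end{aligned}\tag{9}$$
*is convex and has an optimal solution. Every optimal solution gives a block circulant minimax matrix with DFT components*
$$A_j=\sum_if_{j,i}(\tau,\lambda_j)\,v_{j,i}u_{j,i}^*.$$
*In the symmetric model one may impose $\lambda_1=\dots=\lambda_{N-1}$, which leaves three unknowns.*

**Proof:** Fix $j$ and omit it from the notation. Note that $r>0$. Suppose that $M(A,\tau,\lambda)\succeq0$, and put $z_i=\operatorname{Re}(v_i^*Au_i)$, so that $\|A\|^2\ge\sum_iz_i^2$. Compressing $M$ to the vectors $(v_i,0,0)$, $(0,v_i,0)$, $(0,0,u_i)$ and taking real parts gives
$$\begin{pmatrix}\tau-\lambda&1-s_iz_i&0\\1-s_iz_i&1&-rz_i\\0&-rz_i&\lambda\end{pmatrix}\succeq0.\tag{10}$$
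Conversely, let real numbers $z_i$ satisfy (10), and put $A=\sum_iz_iv_iu_i^*$. Then $\|A\|^2=\sum_iz_i^2$. Also $M\succeq0$, since $M$ is unitarily equivalent to the direct sum of the matrices (10) and $\lambda I_{n-m}$. Thus (8) reduces to the convex problem of minimizing $NL^2\tau+\sigma^2\sum_{j,i}z_{j,i}^2$ subject to (10) for all $j,i$, and $\tau\le1$.

We now eliminate $z_i$ as in [2]. Put $a=\tau-\lambda$. The diagonal of (10) forces $\lambda\ge0$ and $a\ge0$, so $a\le1$. If $a,\lambda>0$, completing squares in the first and third coordinates turns (10) into $(1-s_iz_i)^2/a+r^2z_i^2/\lambda\le1$, that is,
$$(ar^2+s_i^2\lambda)z_i^2-2s_i\lambda z_i+\lambda(1-a)\le0.$$
The discriminant is $4\lambda a\big(s_i^2\lambda-r^2(1-a)\big)$. When the roots are real they are nonnegative, and the smaller one is $f_i(\tau,\lambda)$. If $\lambda=0$, then (10) says that $z_i=0$ and $a=1$. If $a=0$, it says that $z_i=1/s_i$ and $s_i^2\lambda\ge r^2$.

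In every case, (10) is solvable exactly under the corresponding constraints of (9), and $f_i(\tau,\lambda)$ is its solution of least modulus. So (9) arises from a convex problem by minimizing over some of the variables. It is therefore convex, and its solutions give solutions of (8).

In the symmetric model, for fixed $\tau$, the minimizations over $\lambda_1,\dots,\lambda_{N-1}$ are separate and identical. These variables can therefore be taken equal. $\square$

## 6 An Example

The constraint $\tau\le1$ in (9) is absent from [2]. Omitting it does not change the optimal solutions: the point $\tau=1$, $\lambda_j=0$ has value $NL^2$, and any point with $\tau>1$ has a larger value. The estimators of [2] are thus the ones obtained above.

The constraint is needed for convexity, however. Let $\sigma>0$ and fix all $\lambda_j=1$. The other constraints hold on the half-line $\tau\ge2$. There $\sum_{j,i}f_{j,i}(\tau,1)^2$ vanishes at $\tau=2$ and tends to $m\sum_jr_j^{-2}>0$ as $\tau\to\infty$. A bounded convex function on $[2,\infty)$ is nonincreasing, so this sum is not convex, and neither is the objective. The convexity assertions in [2, Theorems 5.2 and 5.3] should accordingly be read with $\tau\le1$.

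## A Proof of Lemma 4.1

For $z=(u,v)\in\mathbb C^m\times\mathbb C^n$, put $b(z)=(I-A\widehat H_j)u-r_jAv$, and define the Hermitian quadratic forms
$$q(z)=\tau\|u\|_T^2-\|b(z)\|^2,\qquad g(z)=\|u\|^2-\|v\|^2 .$$
The vectors $Du$ with $\|D\|\le1$ are exactly the vectors $v$ with $\|v\|\le\|u\|$ (for $u\ne0$, take $D=vu^*/\|u\|^2$). Hence $\beta_j(A)\le\tau$ is equivalent to
$$q(z)\ge0\quad\text{whenever}\quad g(z)\ge0.\tag{11}$$
The quadratic form of $M_j(A,\tau,\lambda)$ at $(T^{1/2}u,\,p,\,v)$ equals
$$q(z)-\lambda g(z)+\|p+b(z)\|^2.$$
So $M_j\succeq0$ if and only if $q\ge\lambda g$ everywhere. In that case the last diagonal block gives $\lambda\ge0$, and (11) follows.

Conversely, assume (11) and set
$$\lambda=\inf\{q(z):g(z)=1\}\in[0,\infty).$$
Then $q\ge\lambda g$ wherever $g>0$, by homogeneity, and wherever $g=0$, by (11). It remains to show that $q(z')\ge-\lambda$ when $g(z')=-1$.

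Take any $z$ with $g(z)=1$. Multiplying $z$ by a scalar of modulus one changes neither $g(z)$ nor $q(z)$, so we may assume that $\operatorname{Re}(u^*u'-v^*v')=0$. Then $g(z\pm z')=0$, and (11) and the parallelogram law give
$$0\le q(z+z')+q(z-z')=2q(z)+2q(z').$$
Taking the infimum over $z$ yields $q(z')\ge-\lambda$. $\square$
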